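\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry,parskip}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\blacksquare$\medskip}
\newcommand{\E}{\mathrm E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{\Large Dynamic Panel Estimands under Rational Learning:\\ Sign Reversal and the Cost of Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what first-differenced instrumental-variable (IV) regressions measure when forward-looking units choose their treatment while learning its effect. We derive the long-panel limit of the estimand of Marx, Tamer, and Tang (2024), allowing general distributions of effects, costs, fixed effects, and private signals. Positive effects guarantee a positive limit if and only if $\gamma(1+2\bar r)\le1$, where $\gamma$ is the autoregressive coefficient of outcomes and $\bar r$ is the largest persistence of treatment that switching costs can induce. With unrestricted switching costs, the threshold is $\gamma=1/3$. In contrast, for every stable $\gamma$, the Anderson--Hsiao limit is a convex average of positive effects and the one-step Arellano--Bond limit has the correct sign. Finally, with common costs and vanishing Gaussian taste shocks, all three estimands imply a present value of treatment equal to its cost, whatever the average effect.
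\end{abstract}

\section{Introduction}

Dynamic panel regressions are often applied to treatments that units choose for themselves. A firm, for example, decides whether to export by weighing uncertain gains against operating and entry costs (Roberts and Tybout, 1997; Clerides, Lach, and Tybout, 1998).

Marx, Tamer, and Tang (2024), henceforth MTT, study the regression and the choice problem separately. In a three-period setting, they show that a first-differenced IV estimand can be negative when current effects are positive, and can be unbounded across assignment rules. They construct these rules freely, without requiring that anyone would choose them. They then introduce rational units who learn their own treatment effects, and use this model to assess sequential exchangeability and parallel trends. This leaves a question between the two parts of their analysis: what does their estimand measure in data generated by their learners?

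We answer it for long panels. We extend the learning model to an infinite horizon, drop normality, and allow level fixed effects, heterogeneous costs, and a cost of changing treatment status. Proposition \ref{p:limit} gives the limit of the estimand in closed form. Three findings follow.

First, rational choice protects the sign of the estimand up to an exact threshold (Proposition \ref{p:sign}). Without switching costs, the limit is an average effect multiplied by a factor between $(1-\gamma)/2$ and one. With switching costs, the sign is guaranteed if and only if $\gamma(1+2\bar r)\le 1$. For every $\gamma>1/3$ the limit can therefore be negative, even though each unit has a positive, time-invariant effect, each unit optimizes, and sequential exchangeability holds.

Second, the choice of instruments is decisive (Proposition \ref{p:other}). When effects share a sign, the just-identified estimand of Anderson and Hsiao (1982) converges to a convex average of them, and the one-step estimand of Arellano and Bond (1991) converges to a number with that sign. Yet adding one outcome lag to the Anderson--Hsiao instruments can reverse the sign.

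Third, even a convex average may say little about the benefits of treatment (Proposition \ref{p:cost}). When taste shocks are small, all three estimands are close to the effect at which treatment just pays for itself. A subsidy then moves the estimated effect without changing any potential outcome.

The closest earlier work on long panels is Robertson and Symons (1992) and Pesaran and Smith (1995). They show that slope heterogeneity makes pooled dynamic regressions inconsistent, and the latter derive attenuation of the fixed-effects slope when the regressor follows a common autoregression. Our moment calculations follow their approach. Here, however, optimal choice links the variance and persistence of each unit's treatment to its effect, and this link is the source of both the threshold and the cost result. To our knowledge, the threshold and the guarantees in Proposition \ref{p:other} are new. For short panels with feedback, Chamberlain (2022) shows that average effects are not identified, Lee (2026) bounds them, and Bonhomme (2025) reviews what remains identified. Zhang (2026) develops long-panel estimators under dynamic selection, whereas we interpret existing ones. That marginal participants have effects equal to their costs is an idea from the generalized Roy model (Bj\"orklund and Moffitt, 1987; Eisenhauer, Heckman, and Vytlacil, 2015). Lagakos et al.\ (2020) use related reasoning to interpret panel returns to migration. We establish it for dynamic panel estimands, where the lag coefficient is also estimated and units are forward-looking.

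Section 2 presents the model. Section 3 studies the causal interpretation of the estimands, and Section 4 relates them to costs. Section 5 concludes. Proofs are in Appendices A and B.

\section{A Dynamic Framework for Treatment Choice}

The researcher observes an initial outcome $Y_0$ and pairs $(D_t,Y_t)$ for $t\ge1$, with $D_t\in\{0,1\}$ and $D_0=0$. We suppress unit subscripts, use superscripts for histories, and write $\|\cdot\|$ for the $L^2$ norm. Observed outcomes are $Y_t=Y_t(D^t)$.

\begin{assumption}[Outcomes]\label{a:1}
For a constant $|\gamma|<1$ and bounded constants $\theta_t$,
\[
Y_t(d^t)=\gamma Y_{t-1}(d^{t-1})+\theta_t+\mu+\alpha d_t+\varepsilon_t .
\]
\end{assumption}

Here $\alpha$ is the unit's treatment effect and $\mu$ is its level fixed effect. The unit also has a treatment cost $c$, a switching cost $s\ge0$, a private signal $\xi$, and taste shocks $\eta_t$.

\begin{assumption}[Heterogeneity and Shocks]\label{a:2}
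The vector $(Y_0,\alpha,\mu,c,s,\xi)$ and the sequences $(\varepsilon_t)$ and $(\eta_t)$ are mutually independent. The variables $Y_0,\alpha,\mu$ have finite second moments, and $c,s$ have finite means. The $\varepsilon_t$ are i.i.d.\ with mean zero and variance $\sigma_\varepsilon^2\in(0,\infty)$. The $\eta_t$ are i.i.d.\ with finite mean and distribution function $F$, whose density is continuous, positive, even, and nonincreasing on $[0,\infty)$.
\end{assumption}

\begin{assumption}[Rational Choice]\label{a:3}
Units know the model and, at date $t$, observe $\mathcal I_t=(c,s,\xi,Y^{t-1},D^{t-1},\eta^t)$. For a discount factor $\rho\in[0,1)$, let $J_t(d)$ be the essential supremum of
\[
\E\Big[\sum_{j\ge t}\rho^{j-t}\big\{Y_j+(\eta_j-c)D_j-s|\Delta D_j|\big\}\,\Big|\,\mathcal I_t\Big]
\]
over plans adapted to the unit's information that choose $d$ at date $t$. Then $D_t$ is an $\mathcal I_t$-measurable maximizer of $J_t$.
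\end{assumption}

We maintain these assumptions throughout. A \emph{population} is a distribution of $(Y_0,\alpha,\mu,c,s,\xi)$ together with a distribution of $\varepsilon_t$. A unit's \emph{type} is $(\alpha,\mu,c,s)$. The Gaussian learning model of MTT (Section 4.2.1) is the two-period counterpart with normal primitives, a common $c$, and $Y_0=\mu=\theta_t=s=0$.

To describe long-run behavior, let $v\equiv\alpha/(1-\rho\gamma)-c$ be the net present value of one period of treatment. Let $x$ solve
\begin{equation}\label{e:x}
x-\rho\int\max\{-s,\min(x+\eta,s)\}\,dF(\eta)=v .
\end{equation}
The left side is odd in $x$, with slope in $[1-\rho,1]$, so the solution exists and is unique. A unit that knew its type would follow the rule
\begin{equation}\label{e:rule}
D_t^*=1\{x+\eta_t+s(2D^*_{t-1}-1)\ge0\}.
\end{equation}
Given the type, this is a Markov chain with entry probability $F(x-s)$ and exit probability $F(-x-s)$. Its autocorrelation and stationary mean are
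\[
r\equiv1-F(x-s)-F(-x-s)\in[0,1),\qquad p\equiv F(x-s)/(1-r)\in(0,1).
\]
Extend the shocks to $t\le0$ by independent copies. Let $D^*$ be the stationary solution of \eqref{e:rule}, and let $Y_t^*\equiv\sum_{j\ge0}\gamma^j(\mu+\alpha D^*_{t-j}+\varepsilon_{t-j})$.

\begin{lemma}\label{l:learn}
As $t\to\infty$, $\Pr(D_t\ne D_t^*)\to0$ and $\|Y_t-\vartheta_t-Y_t^*\|\to0$ for some constants $\vartheta_t$. Moreover, $(\alpha,\mu,p,r)$ is almost surely a function of the infinite observed history.
\end{lemma}

Our results involve the following functions of the type:
\[
\omega_j\equiv p(1-p)(1-r)^j\quad(j=0,1,2),\qquad k\equiv 1/(1-\gamma r).
\]
The weight $\omega_0$ is the variance of treatment, $\omega_1$ is half the frequency of switching, and $\omega_2$ is the product of the entry and exit probabilities.

\section{Causal Interpretation under Rational Choice}

\subsection{The First-Differenced IV Estimand}

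Let $H_{t-1}\equiv(D^{t-1},Y^{t-2})$, $X_t\equiv(\Delta D_t,\Delta Y_{t-1})'$, and $Z_t\equiv\E(X_t\mid H_{t-1})$. After partialling out an intercept, the period-$t$ estimand is
\begin{equation}\label{e:iv}
(\widetilde\beta_t,\widetilde\gamma_t)'\equiv\Var(Z_t)^{-1}\Cov(Z_t,\Delta Y_t).
\end{equation}
MTT study $t=2$ in their Section 3.1 and give this extension in their Appendix C.1. Define
\[
M\equiv\E(\omega_2),\quad \bar\alpha\equiv\frac{\E(\omega_2\alpha)}{M},\quad B\equiv\E(\omega_2\alpha k),\quad C\equiv\E(\omega_2\alpha^2k),
\]
\[
Q\equiv\frac{2\,\E(\omega_1\alpha^2k)+(1-\gamma)\sigma_\varepsilon^2}{1+\gamma}.
\]
Thus $\bar\alpha$ is a convex average of effects. Let $\bar\sigma^2\equiv\E[\omega_2(\alpha-\bar\alpha)^2]/M$ be the corresponding variance.

\begin{proposition}[Long-Panel Limit]\label{p:limit}
The estimand \eqref{e:iv} is well defined for all large $t$ and converges to
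\begin{equation}\label{e:limit}
\widetilde\beta=\frac{MQ\bar\alpha-BC}{MQ-B^2},\qquad
\widetilde\gamma=\gamma-\frac{M(C-B\bar\alpha)}{MQ-B^2}.
\end{equation}
Furthermore, $B^2\le\frac{1+\gamma}{2}MQ$ and $|\widetilde\beta-\bar\alpha|\le\bar\sigma\sqrt{(1+\gamma)/(1-\gamma)}$.
\end{proposition}

The private signal does not enter \eqref{e:limit}. In MTT's learning model, that signal determines whether sequential exchangeability holds, but the limit is the same either way. The first inequality bounds the squared correlation between the two limiting instruments away from one. The second shows that, for given $\gamma$, bounded effects yield a limit that is bounded uniformly over costs, tastes, and information.

\begin{example}[No switching costs]\label{x:1}\normalfont
If $s=0$, as in MTT, then $r=0$ and $k=1$. Substitution in \eqref{e:limit} gives
\[
\widetilde\beta=(1-\lambda)\bar\alpha,\qquad \widetilde\gamma=\gamma-\lambda,\qquad
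\lambda\equiv\frac{\bar\sigma^2}{\bar\sigma^2+\frac{1-\gamma}{1+\gamma}\big(\bar\alpha^2+\bar\sigma^2+\sigma_\varepsilon^2/M\big)}.
\]
Here $0\le\lambda<(1+\gamma)/2$, with $\lambda=0$ only if effects are homogeneous. A single number measures both the attenuation of the treatment coefficient and the downward bias of the lag coefficient. The sign of $\bar\alpha$ is preserved. \hfill$\square$
\end{example}

We now ask when positive effects guarantee a positive limit, a requirement in the spirit of weak causality (Blandhol et al., 2022). Suppose switching costs are at most $\bar s$. By the shape of the density of $\eta_t$,
\[
r\le\bar r\equiv\Pr(|\eta_t|<\bar s),
\]
with equality for a unit with $s=\bar s$ and $v=0$.

\begin{proposition}[Sign Preservation]\label{p:sign}
Fix $\gamma$, $\rho$, $F$, and $\bar s<\infty$. The following are equivalent:
\begin{enumerate}
\item $\gamma(1+2\bar r)\le1$.
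\item Every population with $s\le\bar s$ and $\alpha>0$ almost surely has $\widetilde\beta>0$.
\item Every population in which $\alpha$ takes two positive values, $s=\bar s$, and $(Y_0,\mu,c,\xi)$ is degenerate has $\widetilde\beta\ge0$.
\end{enumerate}
If these hold and $\gamma\ge0$, the infimum of $\widetilde\beta/\bar\alpha$ over either class of populations is
\begin{equation}\label{e:inf}
\frac{1-\gamma(1+2\bar r)}{2(1-\gamma\bar r)}.
\end{equation}
In particular, the sign is preserved for every $\bar s$ if and only if $\gamma\le1/3$.
\end{proposition}

In the populations of statement 3, treatment depends only on the observed history and on independent taste shocks. Full sequential exchangeability therefore holds, and it does not prevent reversal.

The threshold has a simple explanation. By \eqref{e:limit},
\[
\widetilde\beta=\bar\alpha-(\gamma-\widetilde\gamma)\,B/M .
\]
A long history reveals each unit's effect, so the instrument for $\Delta Y_{t-1}$ contains $\alpha D_{t-1}$. The lag coefficient thus depends on \emph{second} moments of effects. A few units with large effects and transient treatment can push it down by almost $(1+\gamma)/2$. The factor $B/M$ depends on \emph{first} moments. It can approach $\bar\alpha/(1-\gamma\bar r)$ if these are dominated by units with persistent treatment. The sign can flip when $(1+\gamma)/2$ times $1/(1-\gamma\bar r)$ exceeds one. Rational choice supplies exactly this pairing: units near indifference are held in place by switching costs, while units with large gains return quickly after any exit.

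\subsection{Estimands with Linear Instruments}

Let $(\beta^{AH},\gamma^{AH})$ be the limit as $t\to\infty$ of the slopes in the IV regression of $\Delta Y_t$ on $(1,X_t')$ with instruments $(1,D_{t-1},Y_{t-2})$.

Let $(\beta^{AB},\gamma^{AB})$ be the limit as $T\to\infty$ of the one-step Arellano--Bond estimand with time effects and all available lags. We use its form in forward orthogonal deviations (Arellano and Bover, 1995). For a sequence $V_t$, put
\[
V_t^\perp\equiv\Big(\frac{T-t}{T-t+1}\Big)^{1/2}\Big(V_t-\frac{V_{t+1}+\dots+V_T}{T-t}\Big).
\]
With $W_t\equiv(D_t,Y_{t-1})'$, this estimand is population two-stage least squares (2SLS) of $Y_t^\perp$ on $W_t^\perp$, pooled over $t<T$. Each period has its own intercept and its own linear first stage in $(1,D^t,Y^{t-1})$.

\begin{proposition}[Choice of Instruments]\label{p:other}
Suppose $\alpha>0$ almost surely.
\begin{enumerate}
\item[(a)] For every $|\gamma|<1$, $\beta^{AH}$ exists and is a convex average of effects:
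\[
\beta^{AH}=\frac{\E(\psi\alpha)}{\E(\psi)},\qquad
\psi\equiv\omega_1\left\{1+\alpha rk\,\frac{(1+\gamma)\E(\omega_1\alpha k)}{\E(\omega_1\alpha^2k)+\sigma_\varepsilon^2}\right\}>0 .
\]
\item[(b)] For every $|\gamma|<1$, $\beta^{AB}$ exists and is positive.
\item[(c)] For $\gamma=0.9$, there is a population in which 2SLS of $\Delta Y_t$ on $(1,X_t')$ with instruments $(1,D_{t-1},Y_{t-2},Y_{t-3})$ has a negative limiting treatment coefficient.
\end{enumerate}
\end{proposition}

Parts (a) and (b) need no bound on switching costs or on the dispersion of effects, and they do not use sequential exchangeability. Their proofs apply symmetrically to negative effects. Part (c) shows that reversal does not require nonparametric instruments.

\begin{example}[Three estimands in one population]\normalfont
Let $\gamma=0.9$ and $\rho=0$, and let $F$ be standard logistic. Set $s=\log 9$ and $c=\sigma_\varepsilon=s/20$. Suppose $\alpha=c$ with probability $25/26$, and $\alpha=21c$ otherwise. The entry and exit probabilities are $(1/10,1/10)$ for the first group and $(1/2,1/82)$ for the second. Equation \eqref{e:limit}, together with \eqref{e:nah} and \eqref{e:nab} in Appendix A, gives
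\[
\widetilde\beta\approx-0.13c,\qquad \beta^{AB}\approx1.03c,\qquad \beta^{AH}\approx1.58c,
\]
while $\E(\alpha)\approx1.77c$. The lag coefficient is $\widetilde\gamma\approx0.53$. \hfill$\square$
\end{example}

\section{Treatment Effects versus Treatment Costs}

The weights $\omega_j$ favor units that keep changing treatment. Under rational choice, these units are near indifference. With a common cost $c$, a unit has $v=0$ when its effect equals the break-even level
\[
\alpha^*\equiv(1-\rho\gamma)c .
\]

\begin{proposition}[Recovering the Cost]\label{p:cost}
Suppose $c$ and $s$ are common to all units and $\eta_t\sim N(0,\sigma_\eta^2)$. Suppose $\alpha$ has a bounded density that is positive and continuous at $\alpha^*$. Hold all primitives other than $(s,\sigma_\eta)$ fixed. Then there are $K<\infty$ and $\sigma_0>0$ such that, for all $s\ge0$ and $0<\sigma_\eta\le\sigma_0$,
\[
|\widetilde\beta-\alpha^*|\le K\sigma_\eta,\qquad|\widetilde\gamma-\gamma|\le K\sigma_\eta^2 .
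\]
The limits $(\beta^{AH},\gamma^{AH})$ and $(\beta^{AB},\gamma^{AB})$ exist and satisfy the same bounds. In addition,
\begin{equation}\label{e:spec}
\limsup_{t\to\infty}
\frac{\|\E(\Delta Y_t-\alpha^*\Delta D_t-\gamma\Delta Y_{t-1}-\Delta\theta_t\mid H_{t-1})\|}{\|\E(\Delta D_t\mid H_{t-1})\|}\le K\sigma_\eta .
\end{equation}
\end{proposition}

The estimated present value of treatment, $\widetilde\beta/(1-\rho\widetilde\gamma)$, therefore tends to $c$ as $\sigma_\eta\to0$. A cost--benefit calculation based on any of the three estimands concludes that treatment just breaks even. This happens for every distribution of effects covered by the proposition, however large its mean. A subsidy that lowers $c$ by one unit lowers $\alpha^*$, and hence the small-noise limit of each estimand, by $1-\rho\gamma$.

\begin{remark}\normalfont
By \eqref{e:spec}, the conditional moment restriction of the \emph{constant-effect} model with coefficient $\alpha^*$ holds up to an error that is small relative to the first stage. Agreement among the three estimands, or a close fit of these moments, is thus compatible with substantial heterogeneity in effects.
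\end{remark}

\section{Conclusion}

We derived what dynamic panel estimands measure in long panels generated by rational learners. Optimal choice guarantees the sign of the MTT estimand exactly when $\gamma(1+2\bar r)\le1$. It gives the Anderson--Hsiao estimand a convex interpretation whenever effects share a sign. When taste shocks are small, these estimands reveal the cost of treatment.

The results are population limits. We give no rate of convergence in $t$, and Proposition \ref{p:cost} lets $t$ grow before taste shocks shrink. The analysis also relies on serially independent taste shocks and on payoffs that are linear in outcomes. Whether a similar threshold exists under persistent tastes or risk aversion remains open.

\appendix
\numberwithin{equation}{section}

\section{Proofs in Sections 2 and 3}

\begin{proof}[Proof of Lemma \ref{l:learn}]
We compare the learner with an informed unit, a standard approach in models of optimal learning (Easley and Kiefer, 1988; Aghion et al., 1991).

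\emph{(The informed problem.)} Solving Assumption \ref{a:1} forward shows that, up to a term unaffected by current and future choices, the objective has flow payoff $(v+\eta_j)D_j-s|\Delta D_j|$. If $v$ is known, the value $V(d)$ of entering a period with past treatment $d$ is the unique solution of
\[
V(d)=\int\max_{d'\in\{0,1\}}\{(v+\eta)d'-s|d'-d|+\rho V(d')\}\,dF(\eta).
\]
Put $x=v+\rho[V(1)-V(0)]$. The advantage of treatment is $x+\eta+s(2d-1)$. Subtracting the equations for $d=1$ and $d=0$ shows that $V(1)-V(0)$ equals the integral in \eqref{e:x}. This gives \eqref{e:x} and \eqref{e:rule}. Given $s$, the map from $v$ to $x$ is Lipschitz with constant $1/(1-\rho)$.

\emph{(The learner's problem.)} Let $m_t\equiv\E(v\mid\mathcal I_t)$ and $\delta_t\equiv\E(|v-m_t|\mid\mathcal I_t)$. Replacing $v$ by $m_t$ in all payoffs from date $t$ onward changes the conditional value of any plan by at most $\delta_t/(1-\rho)$. After this replacement, the Bellman equation above applies with parameter $m_t$, because each future taste shock is independent of everything observed before it. Hence
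\begin{equation}\label{e:approx}
\big|J_t(1)-J_t(0)-\{x+\eta_t+s(2D_{t-1}-1)\}\big|\le b_t\equiv\frac{|m_t-v|+2\delta_t}{1-\rho}.
\end{equation}

\emph{(Learning is complete.)} Doob's maximal inequality, applied to $\E(|v|\mid\mathcal I_t)$, gives $\sup_tb_t<\infty$ almost surely. The sequence $\eta_t$ is almost surely unbounded above and below. By \eqref{e:approx}, each treatment status therefore occurs infinitely often.

Since $D_t$ is determined before $\varepsilon_t$, the outcome shocks at successive treated dates are i.i.d., as are those at successive untreated dates. The averages of $Y_t-\gamma Y_{t-1}-\theta_t$ over these two sets of dates converge almost surely to $\mu+\alpha$ and $\mu$. Thus $(\alpha,\mu)$ is a function of the observed history. As the unit knows $c$, martingale convergence gives $\E|m_t-v|\to0$, and so $\E(b_t)\to0$.

\emph{(Coupling.)} Let $E_t$ be the event $\big||x+\eta_t|-s\big|\le b_t$. The shock $\eta_t$ has a bounded density and is independent of $(x,s)$, so $\Pr(E_t)\to0$. Outside $E_t$, \eqref{e:approx} shows that $D_t$ obeys recursion \eqref{e:rule}. When $|x+\eta_t|>s$, which has probability $1-r$ given the type, that recursion does not depend on the previous state. The most recent such date defines the stationary solution $D^*$. For fixed $n<t$,
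\[
\Pr(D_t\ne D_t^*)\le\sum_{j=t-n+1}^t\Pr(E_j)+\E(r^n).
\]
Letting $t\to\infty$ and then $n\to\infty$ proves the first claim.

With $\vartheta_t\equiv\sum_{j=0}^{t-1}\gamma^j\theta_{t-j}$,
\[
Y_t-\vartheta_t-Y_t^*=\gamma^t(Y_0-Y_0^*)+\sum_{j=0}^{t-1}\gamma^j\alpha(D_{t-j}-D^*_{t-j}).
\]
This tends to zero in $L^2$, because $\|\alpha(D_t-D_t^*)\|\to0$ by dominated convergence. Finally, the coupling and the ergodic theorem imply that the time averages of $D_t$ and $D_tD_{t-1}$ converge in probability to $p$ and $p^2+p(1-p)r$. These limits determine $(p,r)$.
\end{proof}

The remaining proofs use the following moments. Put $e_t\equiv D_t^*-p$, $S_t\equiv\sum_{j\ge0}\gamma^je_{t-j}$, and $N_t\equiv\sum_{j\ge0}\gamma^j\varepsilon_{t-j}$, so that
\[
Y_t^*=\frac{\mu+\alpha p}{1-\gamma}+\alpha S_t+N_t .
\]
The process $N$ is independent of the type and of $e$. It satisfies $\E(N_t^2)=\sigma_\varepsilon^2/(1-\gamma^2)$ and $\E[(\Delta N_t)^2]=2\sigma_\varepsilon^2/(1+\gamma)$.

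\begin{lemma}\label{l:mom}
Let $\E_0$ denote expectation given the type. For $j\ge0$,
\[
\E_0(e_te_{t-j})=\omega_0r^j,\qquad \E_0(e_tS_{t-j})=\omega_0r^jk,
\]
\[
\E_0(S_t^2)=\frac{\omega_0k(1+\gamma r)}{1-\gamma^2},\qquad \E_0[(\Delta S_t)^2]=\frac{2\omega_1k}{1+\gamma}.
\]
\end{lemma}

\begin{proof}
The mean of $e_t$ given its past and the type is $re_{t-1}$. This gives the first identity, and a geometric sum gives the second. Squaring $S_t=\gamma S_{t-1}+e_t$ gives $(1-\gamma^2)\E_0(S_t^2)=\omega_0(1+2\gamma rk)=\omega_0k(1+\gamma r)$. The last identity follows from $\E_0[(\Delta S_t)^2]=2\{(1-\gamma)\E_0(S_t^2)-\omega_0rk\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:limit}]
Let $\mathcal G_{t-1}$ be generated by $(Y_0,\alpha,\mu,c,s,\xi)$, the taste shocks through $t-1$, and the outcome shocks through $t-2$. It contains the information in $H_{t-1}$. The mean of $(\Delta D_t^*,\Delta Y^*_{t-1})'$ given $\mathcal G_{t-1}$ is the vector $Z_t^*$ with components
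\begin{align*}
Z^*_{1t}&=-(1-r)e_{t-1},\\
Z^*_{2t}&=\mu+\alpha D^*_{t-1}-(1-\gamma)Y^*_{t-2}=\alpha\Delta S_{t-1}-(1-\gamma)N_{t-2}.
\end{align*}
Both have mean zero. By Lemma \ref{l:learn} and iterated expectations, $Z_t-\E(Z_t)-\E(Z_t^*\mid H_{t-1})\to0$ in $L^2$.

Now replace $D^*_{t-1}$ and $Y^*_{t-2}$ in $Z_t^*$ by $D_{t-1}$ and $Y_{t-2}-\vartheta_{t-2}$, and replace $\alpha,\mu,p,r$ by their means given $H_{t-1}$. The result is a function of $H_{t-1}$. By Lemma \ref{l:learn} and martingale convergence, its $L^2$ distance from $Z_t^*$ tends to zero. Hence $Z_t-\E(Z_t)-Z_t^*\to0$ in $L^2$.

We have $\Delta Y_t=\gamma\Delta Y_{t-1}+\Delta\theta_t+\alpha\Delta D_t+\Delta\varepsilon_t$ and $\E(\Delta\varepsilon_t\mid H_{t-1})=0$. Therefore
\[
(\widetilde\beta_t,\widetilde\gamma_t-\gamma)'=\Var(Z_t)^{-1}\Cov(Z_t,\alpha\Delta D_t).
\]
By Lemma \ref{l:mom},
\[
\Var(Z_t)\to\begin{pmatrix}M&-B\\-B&Q\end{pmatrix},\qquad
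\Cov(Z_t,\alpha\Delta D_t)\to\E(Z_t^*\,\alpha Z^*_{1t})=\begin{pmatrix}M\bar\alpha\\-C\end{pmatrix}.
\]
Since $(1-r)k\le1$, the Cauchy--Schwarz inequality gives
\[
B^2\le\E[\omega_2(1-r)k]\,\E(\omega_1\alpha^2k)\le\tfrac{1+\gamma}{2}MQ .
\]
The limiting matrix is thus nonsingular, and inverting it gives \eqref{e:limit}. Equivalently, $(\beta,g)=(\widetilde\beta,\widetilde\gamma-\gamma)$ solves
\begin{equation}\label{e:niv}
\E[\omega_2(\alpha-\beta)]+g\,\E(\omega_2\alpha k)=0,\qquad \E[\omega_2\alpha k(\alpha-\beta)]+gQ=0 .
\end{equation}

By partitioned regression, $g$ is the coefficient from projecting $(\alpha-\bar\alpha)Z^*_{1t}$ on the part of $Z^*_{2t}$ orthogonal to $Z^*_{1t}$. So $g^2\le M\bar\sigma^2/(Q-B^2/M)$. As $\widetilde\beta-\bar\alpha=gB/M$,
\[
(\widetilde\beta-\bar\alpha)^2\le\bar\sigma^2\frac{B^2}{MQ-B^2}\le\bar\sigma^2\,\frac{1+\gamma}{1-\gamma}.
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sign}]
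$(1\Rightarrow2)$. Let $\bar k\equiv\max\{1,1/(1-\gamma\bar r)\}$. Positive effects give $0<B\le\bar kM\bar\alpha$. Since $\omega_2\le\omega_1$ and $\sigma_\varepsilon^2>0$, we also have $0<C<\frac{1+\gamma}{2}Q$. Hence
\[
MQ\bar\alpha-BC>MQ\bar\alpha\Big(1-\frac{(1+\gamma)\bar k}{2}\Big).
\]
Statement 1 is equivalent to $(1+\gamma)\bar k\le2$. The denominator in \eqref{e:limit} lies in $(0,MQ]$, so
\[
\widetilde\beta/\bar\alpha>1-(1+\gamma)\bar k/2\ge0 .
\]
For $\gamma\ge0$, the middle expression equals \eqref{e:inf}.

$(2\Rightarrow3)$ is immediate.

$(3\Rightarrow1)$. Set $s=\bar s$ and $c=1/(1-\rho\gamma)$, and let $\alpha\in\{1,L\}$ with $L>1$. Units with $\alpha=1$ have $x=0$ and $r=\bar r$. Units with $\alpha=L$ have $x\to\infty$, $r\to0$, and $k\to1$ as $L\to\infty$. Because $\omega_2>0$ for both groups, we can choose their probabilities so that the second contributes a share $L^{-3/2}$ of $M$. Take $\sigma_\varepsilon^2=M$. As $L\to\infty$,
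\[
\bar\alpha\to1,\qquad \frac BM\to\frac1{1-\gamma\bar r},\qquad
\frac{C}{M\sqrt L}\to1,\qquad \frac{Q}{M\sqrt L}\to\frac2{1+\gamma}.
\]
By \eqref{e:limit}, $\widetilde\beta$ converges to $1-(1+\gamma)/\{2(1-\gamma\bar r)\}$, which is \eqref{e:inf}. If statement 1 fails, this is negative, so statement 3 fails for large $L$. If statement 1 holds and $\gamma\ge0$, the same populations approach the lower bound derived above. The final claim follows because $\bar r$ ranges over $[0,1)$ as $\bar s$ ranges over $[0,\infty)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:other}]
In each part, $g$ denotes the lag coefficient minus $\gamma$.

\emph{Part (a).} By Lemma \ref{l:learn}, the limiting moment equations make
\[
R\equiv(\alpha-\beta)\Delta e_t-g\,\Delta Y^*_{t-1}
\]
uncorrelated with $D^*_{t-1}$ and $Y^*_{t-2}$. Since $\E_0(R)=0$, we may center these instruments at their means given the type. Lemma \ref{l:mom} gives
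\[
\E_0(e_{t-1}\Delta e_t)=-\omega_1,\quad \E_0(e_{t-1}\Delta S_{t-1})=\omega_1k,\quad \E_0(S_{t-2}\Delta e_t)=-\omega_1rk .
\]
By stationarity, $\Cov(Y^*_{t-2},\Delta Y^*_{t-1})=-\frac12\E[(\Delta Y_t^*)^2]=-Q_1$, where
\[
Q_1\equiv\{\E(\omega_1\alpha^2k)+\sigma_\varepsilon^2\}/(1+\gamma).
\]
The equations are therefore
\begin{equation}\label{e:nah}
\E[\omega_1(\alpha-\beta)]+g\,\E(\omega_1\alpha k)=0,\qquad \E[\omega_1\alpha rk(\alpha-\beta)]-gQ_1=0 .
\end{equation}
Eliminating $g$ gives $\E[\psi(\alpha-\beta)]=0$. Since $\psi\ge\omega_1>0$, the system is nonsingular and the claim follows.

\emph{Part (b).} We first show that the estimand approaches the within regression, as it does under homogeneous effects (Alvarez and Arellano, 2003). Let $\dot W_t\equiv(e_t,\alpha S_{t-1}+N_{t-1})'$. By the ergodic theorem given the type and dominated convergence, long time averages of $(D^*_t,Y^*_{t-1})$ converge in $L^2$ to their means given the type.

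Let $\min(t,T-t)\to\infty$ and center all variables at their population means. Lemma \ref{l:learn} then gives, in $L^2$,
\[
W_t^\perp-\dot W_t\to0,\qquad W_t-\frac1t\sum_{j\le t}W_j-\dot W_t\to0,\qquad
Y_t^\perp-(0,\gamma)W_t^\perp-(\alpha e_t+\varepsilon_t)\to0 .
\]
The vector $W_t-t^{-1}\sum_{j\le t}W_j$ lies in the span of the instruments. The centered fitted value of $W_t^\perp$ therefore also approaches $\dot W_t$. All terms are bounded in $L^2$, so dates near either end of the panel are negligible in the pooled moments.

The limiting equations are those of the projection of $\alpha e_t$ on $\dot W_t$, which is nonsingular because $\sigma^2_\varepsilon>0$. By Lemma \ref{l:mom}, they are
\begin{equation}\label{e:nab}
\E[\omega_0(\alpha-\beta)]-g\,\E(\omega_0\alpha rk)=0,\qquad \E[\omega_0\alpha rk(\alpha-\beta)]-gQ_0=0,
\end{equation}
where $Q_0\equiv\{\E[\omega_0\alpha^2k(1+\gamma r)]+\sigma_\varepsilon^2\}/(1-\gamma^2)$. Thus $\beta^{AB}$ has the sign of
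\[
Q_0\,\E(\omega_0\alpha)-\E(\omega_0\alpha rk)\,\E(\omega_0\alpha^2rk).
\]
For $r\in[0,1]$ we have $rk\le1/(1-\gamma)$ and $r\le(1+\gamma r)/(1+\gamma)$. These give $\E(\omega_0\alpha rk)\le\E(\omega_0\alpha)/(1-\gamma)$ and $\E(\omega_0\alpha^2rk)<(1-\gamma)Q_0$. The displayed expression is therefore positive.

\emph{Part (c).} Let $\alpha=L$ with probability $L^{-3/2}$ (group 2), and $\alpha=1$ otherwise (group 1). Set $c=\alpha/(1-\rho\gamma)$ and $\mu=-\alpha/2$. Then $x=0$, $p=1/2$, and $\E_0(Y^*_t)=0$ in both groups. Choose switching costs so that $r=4/5$ in group 1 and $r=1/2$ in group 2, and keep $\sigma_\varepsilon^2$ fixed.

In the limit $t\to\infty$, we may take the instruments to be $e_{t-1}$ and $y$, where $y$ is the residual from projecting $(Y^*_{t-2},Y^*_{t-3})'$ on $e_{t-1}$. These projection coefficients are bounded as $L\to\infty$. Within group 2, let $\Sigma$ be the nonsingular variance matrix of $(S_{t-2},S_{t-3})'$, and let $u_1$ and $u_2$ be its covariances with $\Delta e_t$ and $\Delta S_{t-1}$. Then
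\[
\frac{\Var(y)}{\sqrt L}\to\Sigma,\qquad \frac{\E(y\,\alpha\Delta e_t)}{\sqrt L}\to u_1,\qquad \frac{\E(y\,\Delta Y^*_{t-1})}{\sqrt L}\to u_2 .
\]
Because $\E(ye_{t-1})=0$,
\[
\E(y\Delta e_t)=-\E[(1-r)ye_{t-1}]=-\tfrac3{10}\E[ye_{t-1}1\{\alpha=L\}]=O(L^{-1/2}).
\]
The covariances of $e_{t-1}$ with $\Delta e_t$, $\alpha\Delta e_t$, and $\Delta Y^*_{t-1}$ converge to their group-1 values.

Divide the 2SLS normal equation for $g$ by $\sqrt L$. The two normal equations then converge to a triangular system equivalent to
\[
\beta=1+\tfrac{25}{7}\,g,\qquad u_2'\Sigma^{-1}(u_1-gu_2)=0,
\]
where $25/7$ is the value of $k$ in group 1. In group 2, $e_{t-2}=S_{t-2}-\gamma S_{t-3}$. The projections of $\Delta e_t$ and $\Delta S_{t-1}$ on $(S_{t-2},S_{t-3})$ are therefore $-r(1-r)e_{t-2}$ and $re_{t-2}-(1-\gamma)S_{t-2}$. With $r=1/2$ and $(1-\gamma)k=2/11$, Lemma \ref{l:mom} shows that the system is nonsingular and gives
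\[
g=\frac{-r(1-r)\{r-(1-\gamma)k\}}{r^2-2r(1-\gamma)k+(1-\gamma)k(1+\gamma r)/(1+\gamma)}=\frac{-7/88}{173/836}=-\frac{133}{346}.
\]
Hence $\beta\to-129/346$ as $L\to\infty$, and any sufficiently large $L$ proves the claim.
\end{proof}

\section{Proofs in Section 4}

\begin{proof}[Proof of Proposition \ref{p:cost}]
Write $\sigma=\sigma_\eta$. All $O(\cdot)$ terms are uniform in $s\ge0$ and in small $\sigma$.

\emph{(The weights concentrate.)} As a function of $x$,
\[
\omega_2(x)=\Phi\big((x-s)/\sigma\big)\,\Phi\big((-x-s)/\sigma\big)
\]
is even, and at least one of the two arguments is nonpositive. The standard normal hazard function is increasing and convex (Sampford, 1953), with derivative $2/\pi$ at zero. Thus $(\log\Phi)''$ is negative everywhere and at most $-2/\pi$ on $(-\infty,0]$. It follows that $(\log\omega_2)''\le-2/(\pi\sigma^2)$. Since $(\log\omega_2)'(0)=0$, integration by parts gives
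\[
\int\omega_2\,dx=-\int x\,\omega_2'\,dx\ge\frac{2}{\pi\sigma^2}\int x^2\omega_2\,dx .
\]
The ratios $\omega_1/\omega_2=(1-r)^{-1}$ and $\omega_0/\omega_2=(1-r)^{-2}$ are nonincreasing in $|x|$. Reweighting by either cannot increase the mean of $x^2$. So each $\omega\in\{\omega_0,\omega_1,\omega_2\}$ satisfies
\[
\int x^2\omega\,dx\le\frac{\pi\sigma^2}{2}\int\omega\,dx .
\]
By Markov's inequality, at least half of $\int\omega\,dx$ comes from $|x|\le\sqrt\pi\sigma$. As $\omega\le1/4$, this also gives $\int\omega\,dx\le\sqrt\pi\sigma$.

By \eqref{e:x}, $\alpha-\alpha^*$ is an odd function of $x$ with slope between $(1-\rho\gamma)(1-\rho)$ and $2$. Hence $|\alpha-\alpha^*|\le2|x|$. Moreover, the density of $x$ is bounded above, and is bounded away from zero on a fixed neighborhood of the origin, uniformly in $(s,\sigma)$. For small $\sigma$ we conclude that
\begin{equation}\label{e:conc}
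\E(\omega)=O(\sigma),\qquad \E[\omega(\alpha-\alpha^*)^2]=O(\sigma^2)\,\E(\omega).
\end{equation}

\emph{(The estimands.)} The derivations of \eqref{e:niv}, \eqref{e:nah}, and \eqref{e:nab} did not use the sign of $\alpha$. Each system has the form
\[
\E[\omega(\alpha-\beta)]+g\,\E(\omega\alpha h_1)=0,\qquad \E[\omega\alpha h_2(\alpha-\beta)]+gq=0,
\]
where $|h_1|,|h_2|\le1/(1-|\gamma|)$ and $q$ is bounded below by a positive multiple of $\sigma_\varepsilon^2$. Put $b=\beta-\alpha^*$. Divide the first equation by $\E(\omega)$ and the second by $q$. By \eqref{e:conc} and the Cauchy--Schwarz inequality, they become
\[
b=O(\sigma)+O(1)\,g,\qquad g=O(\sigma^2)+O(\sigma)\,b .
\]
For small $\sigma$ this system is nonsingular, so the corresponding limit exists. Its solution satisfies $b=O(\sigma)$ and $g=O(\sigma^2)$.

\emph{(The moment restriction.)} The numerator in \eqref{e:spec} equals $\|\E[(\alpha-\alpha^*)\Delta D_t\mid H_{t-1}]\|$. By Lemma \ref{l:learn}, conditioning first on $\mathcal G_{t-1}$, and Jensen's inequality, its upper limit is at most
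\[
\|(\alpha-\alpha^*)Z^*_{1t}\|=\{\E[\omega_2(\alpha-\alpha^*)^2]\}^{1/2}.
\]
The denominator converges to $\{\E(\omega_2)\}^{1/2}$ by the proof of Proposition \ref{p:limit}. The claim now follows from \eqref{e:conc}.
\end{proof}

\section*{References}
\small

Aghion, P., P. Bolton, C. Harris, and B. Jullien (1991): ``Optimal Learning by Experimentation,'' \emph{Review of Economic Studies}, 58, 621--654.

Alvarez, J., and M. Arellano (2003): ``The Time Series and Cross-Section Asymptotics of Dynamic Panel Data Estimators,'' \emph{Econometrica}, 71, 1121--1159.

Anderson, T. W., and C. Hsiao (1982): ``Formulation and Estimation of Dynamic Models Using Panel Data,'' \emph{Journal of Econometrics}, 18, 47--82.

Arellano, M., and S. Bond (1991): ``Some Tests of Specification for Panel Data: Monte Carlo Evidence and an Application to Employment Equations,'' \emph{Review of Economic Studies}, 58, 277--297.

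Arellano, M., and O. Bover (1995): ``Another Look at the Instrumental Variable Estimation of Error-Components Models,'' \emph{Journal of Econometrics}, 68, 29--51.

Bj\"orklund, A., and R. Moffitt (1987): ``The Estimation of Wage Gains and Welfare Gains in Self-Selection Models,'' \emph{Review of Economics and Statistics}, 69, 42--49.

Blandhol, C., J. Bonney, M. Mogstad, and A. Torgovitsky (2022): ``When Is TSLS Actually LATE?'' NBER Working Paper 29709.

Bonhomme, S. (2025): ``Back to Feedback: Dynamics and Heterogeneity in Panel Data,'' arXiv:2512.17576.

Chamberlain, G. (2022): ``Feedback in Panel Data Models,'' \emph{Journal of Econometrics}, 226, 4--20.

Clerides, S., S. Lach, and J. Tybout (1998): ``Is Learning by Exporting Important? Micro-Dynamic Evidence from Colombia, Mexico, and Morocco,'' \emph{Quarterly Journal of Economics}, 113, 903--947.

Easley, D., and N. Kiefer (1988): ``Controlling a Stochastic Process with Unknown Parameters,'' \emph{Econometrica}, 56, 1045--1064.

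Eisenhauer, P., J. Heckman, and E. Vytlacil (2015): ``The Generalized Roy Model and the Cost-Benefit Analysis of Social Programs,'' \emph{Journal of Political Economy}, 123, 413--443.

Lagakos, D., S. Marshall, A. M. Mobarak, C. Vernot, and M. Waugh (2020): ``Migration Costs and Observational Returns to Migration in the Developing World,'' \emph{Journal of Monetary Economics}, 113, 138--154.

Lee, W. (2026): ``Identification and Estimation of Dynamic Random Coefficient Models,'' arXiv:2505.01600.

Marx, P., E. Tamer, and X. Tang (2024): ``Heterogeneous Treatment Effects via Dynamic Panel Data Methods,'' arXiv:2410.19060, revised version.

Pesaran, M. H., and R. Smith (1995): ``Estimating Long-Run Relationships from Dynamic Heterogeneous Panels,'' \emph{Journal of Econometrics}, 68, 79--113.

Roberts, M., and J. Tybout (1997): ``The Decision to Export in Colombia: An Empirical Model of Entry with Sunk Costs,'' \emph{American Economic Review}, 87, 545--564.

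Robertson, D., and J. Symons (1992): ``Some Strange Properties of Panel Data Estimators,'' \emph{Journal of Applied Econometrics}, 7, 175--189.

Sampford, M. R. (1953): ``Some Inequalities on Mill's Ratio and Related Functions,'' \emph{Annals of Mathematical Statistics}, 24, 130--132.

Zhang, W. (2026): ``Causal Inference under Dynamic Selection and Latent Heterogeneity,'' arXiv:2609.17170.

\end{document}
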